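# Adaptive Classical Shadows and the Cost of Replacing Collective Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of $\operatorname{tr}(O\rho^{\otimes k})$ from single-copy measurements of an unknown state $\rho$, whose dimension $d\ge4$ is a power of two. Here $O$ is an arbitrary $k$-copy observable of norm at most one. If $O$ is revealed after the measurements, the minimax sample size for error $\varepsilon\le1/400$ and success probability $2/3$ has exact order $dk\varepsilon^{-2}\min\{k,1+d\varepsilon\}$. Without adaptivity it has order $dk^2\varepsilon^{-2}$. The optimal estimator is a complete U-statistic of adaptively projected shadows. At fixed accuracy it uses $O(dk\sum_i\min\{1,k\lambda_i\})$ copies, where the $\lambda_i$ are the eigenvalues of $\rho$. This order is minimax on a neighborhood of the unitary orbit of every state of rank at most $d/2$. Consequently, every bounded-error collective test on $k$ copies can be replaced by $O(d^2k)$ adaptive single-copy measurements, with no assumption on the state. For $k\ge Cd^2\log^5d$, the factor $d^2$ is optimal up to $\log d$ even if the test is known in advance. The results concern sample size, not computation.

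## 1 Introduction

A collective measurement on $k$ copies of a quantum state has outcome probabilities of the form

$$F_O(\rho):=\operatorname{tr}(O\rho^{\otimes k}).$$

These are polynomials in $\rho$, so complete U-statistics of classical shadows estimate them without bias [12]. The variance of such a statistic determines how many separate measurements can replace one joint measurement. This paper finds the best possible replacement cost, uniformly in the degree $k$ and the dimension $d$.

Our starting point is Song's analysis of trace polynomials of a projected block $P\rho P$ [19]. It shows that complete averaging gives the Hoeffding component of order $j$ a factor of order $N^{-j}$. It also isolates the null block $P\rho P=0$, where the target vanishes but the shadow noise does not. The rank-sensitive bounds left open there have since been reported in [18]. We show that null blocks limit every single-copy method, and we determine how much of their noise adaptivity can remove.

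Two general replacements follow from known results. Ordinary shadows estimate any bounded $F_O$ to fixed accuracy from $O(dk^2)$ copies, by the variance calculation in [12]. Alternatively, one can learn $\rho$ to infidelity of order $1/k$ and evaluate $F_O$ at the estimate. Adaptive tomography does this with $d^3k$ copies up to logarithms, or $dr^2k$ copies at rank $r$ [3, 5]. Sharper results concern particular targets, such as purity [14], moments [15], and the spectrum [1, 17]. In the standard separations for tomography [3, 16] and Pauli estimation [2, 13], collective measurements save a factor of at most about $d$.

We construct one adaptive experiment whose data estimate any bounded $k$-copy observable to fixed accuracy from

$$O\Bigl(dk\sum_i\min\{1,k\lambda_i\}\Bigr)$$

copies. The sum is at most $\min\{k,\operatorname{rank}\rho\}$. The cost is therefore at most linear in $k$, and it improves on tomography by a factor of the rank. For measurements chosen without knowledge of $O$, we prove matching lower bounds with no logarithmic gap. For tests known in advance, we show that the largest possible saving from collective measurements lies between $cd^2/\log d$ and $Cd^2$.

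Two inequalities drive the proofs. The first concerns the quantum Hoeffding decomposition of Guţă and Butucea [8], also developed in [4] and applied to spectral moments in [1]. That decomposition controls a component when all factors of $\rho^{1/2}$ multiply it on the same side. Single-copy noise places factors on both sides, and we bound these mixed terms. The second is a Hardy inequality on the unitary group. It limits how closely any adaptive experiment can align its measurement with the kernel of $\rho$.

Section 2 defines the model and Section 3 constructs the adaptive shadows. Section 4 bounds their Hoeffding variances. Section 5 gives the minimax sample sizes, and Section 6 treats collective tests. The remaining proofs appear in the Supplementary Material.

## 2 Measurement model and polynomial estimators

Throughout, $d\ge4$ is a power of two. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

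A *single-copy protocol* measures copies of $\rho$ one at a time and retains only classical information. Each measurement is an arbitrary positive operator-valued measure (POVM), which may depend on internal randomness and on earlier outcomes. The protocol is *nonadaptive* if it does not use earlier outcomes to choose measurements.

For a set $\Theta$ of states, let $N^{\rm ad}(\Theta,k,\varepsilon)$ be the least $N$ for which one protocol on $N$ copies admits estimators $\widehat F_O$ satisfying

$$\Pr_\rho\{|\widehat F_O-F_O(\rho)|>\varepsilon\}\le1/3$$

for every $\rho\in\Theta$ and every Hermitian $k$-copy observable $O$ with $\|O\|\le1$. The estimator may depend on $O$, but the measurements may not. Define $N^{\rm na}$ in the same way for nonadaptive protocols. Let $\mathcal D_d$ be the set of all states.

An ordinary shadow is $\widehat\rho=(d+1)vv^*-I$, where $v$ is the outcome of measuring in a random basis. For Haar bases in any dimension, and for Clifford bases, it satisfies [12]

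$$\mathbb E\widehat\rho=\rho,\qquad \mathbb E|\operatorname{tr}\{G(\widehat\rho-\rho)\}|^2\le3\|G\|_F^2. \tag{1}$$

The bound extends from Hermitian to complex $G$ by taking real and imaginary parts.

Let $Y_1,\dots,Y_N$ be independent, identically distributed Hermitian matrices with trace one and mean $\rho$. For $k\le N$, the complete U-statistic is

$$\widehat F_O^U:=\frac{(N-k)!}{N!}\sum_{i_1,\dots,i_k\ \rm distinct}\operatorname{tr}\{O(Y_{i_1}\otimes\cdots\otimes Y_{i_k})\}.$$

It is unbiased for $F_O(\rho)$. For $0<\delta\le1$, put

$$\rho_\delta:=\rho+\delta I,\qquad r_\rho(\delta):=\operatorname{tr}(\rho\rho_\delta^{-1}).$$

This effective rank decreases in $\delta$, whereas $\delta r_\rho(\delta)$ increases. Moreover,

$$\tfrac12\le r_\rho(\delta)\le\min\{\operatorname{rank}\rho,1/\delta\},\qquad r_\rho(1/k)\asymp\sum_i\min\{1,k\lambda_i\}. \tag{2}$$

## 3 Adaptive shadows

Suppose that a positive definite pilot estimate $\sigma$ of $\rho_\delta$ is available. Put $s_l=2^l\delta$, and let $P_l$ project onto the eigenvectors of $\sigma$ with eigenvalue at most $s_l$. Let $L\ge0$ be the first index with $P_L=I$, and set $P_{-1}=0$. The maps

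$$\mathcal T_l(X):=P_lXP_l-P_{l-1}XP_{l-1},\qquad 0\le l\le L,$$

are mutually orthogonal projections on matrices, and they sum to the identity.

Draw a level $l$ with positive probability $\pi_l$, and measure $\{P_l,I-P_l\}$ on a fresh copy. On the first outcome, measure in a Haar basis of the range of $P_l$. With the resulting vector $v$, put $R=(\operatorname{tr}P_l+1)vv^*-P_l$. On the second outcome, put $R=0$. The adaptive shadow is

$$Y:=Y^\circ+(1-\operatorname{tr}Y^\circ)\frac{\sigma}{\operatorname{tr}\sigma},\qquad Y^\circ:=\frac{\mathcal T_l(R)}{\pi_l}. \tag{3}$$

Since $\mathbb E(R\mid l)=P_l\rho P_l$, both $Y^\circ$ and $Y$ have mean $\rho$. Also $\operatorname{tr}Y=1$.

**Proposition 3.1 (Covariance after a pilot experiment).** *For each $0<\delta\le1$ there is an adaptive experiment, depending only on $d$ and $\delta$, that returns a measurement of the form (3) and a number $\kappa\ge1$. For every $\rho$, the following hold together with probability at least $0.99$. The experiment uses at most $Cd\,r_\rho(\delta)/\delta$ copies, $\kappa\le Cr_\rho(\delta)$, and the returned measurement satisfies*

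$$\mathbb E|\operatorname{tr}\{G(Y-\rho)\}|^2\le\kappa\operatorname{tr}\{\rho_\delta(GG^*+G^*G)\}\quad\text{for all }G\in\mathbb C^{d\times d}. \tag{4}$$

The proof is in Section S1. Resolving the spectrum one scale at a time is an idea from adaptive tomography [3, 5], and projected uniform measurements are used in [17]. Here the weights $\pi_l$ let all scales share the sample without a logarithmic loss.

**Remark 3.2 (Null blocks).** If $P\rho P=0$ and $G=PGP$, the right side of (4) is $2\kappa\delta\|G\|_F^2$. The constant noise level in (1) is thus replaced by one that tends to zero with $\delta$. This holds for all null blocks at once, although none is specified to the experimenter.

## 4 Hoeffding variances at arbitrary degree

Call a finite family $(O_y)$ of Hermitian $k$-copy observables *admissible* if $\sum_yO_y^2\preceq I$. A single observable of norm at most one is admissible, as is every finite POVM.

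Let $\mathcal E(X)=\operatorname{tr}(\rho X)I$. For a permutation-invariant $O_y$, its Hoeffding component of order $j$ is

$$O_{y,j}:=(\mathrm{id}-\mathcal E)^{\otimes j}\Bigl[\operatorname{tr}_{j+1,\dots,k}\{O_y(I^{\otimes j}\otimes\rho^{\otimes(k-j)})\}\Bigr].$$

Partition its $j$ sites into a set $A$ of size $a$, a set $B$ of size $b$, and $n$ other sites. Write $\rho_A^{1/2}$ for the operator that equals $\rho^{1/2}$ on each site of $A$ and $I$ elsewhere. Define

$$w_{a,b,n}:=\sum_y\bigl\|\rho_B^{1/2}O_{y,j}\rho_A^{1/2}\bigr\|_F^2.$$

**Theorem 4.1 (Two-sided Hoeffding inequality).** *For every state $\rho$, every admissible family of permutation-invariant observables, and $j=a+b+n\le k$,*

$$\frac{k!}{a!\,b!\,n!\,(k-j)!}\,w_{a,b,n}\le2^{a+b}\,d^{2\min\{a,b\}}\binom kn(4d)^n. \tag{5}$$

The sites weighted by $\rho^{1/2}$ contribute no power of $k$ to the right side, and only a pair of oppositely weighted sites costs $d^2$. These two facts give a sample size linear in $k$ and below that of tomography.

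**Theorem 4.2 (Variance at every degree).** *Suppose that the observations satisfy (4) with $\kappa\ge1$, and that $N\ge50\kappa d/\delta$. For every $k\le1/\delta$ and every admissible family,*

$$\sum_y\operatorname{Var}(\widehat F^U_{O_y})\le\frac{k\delta}{d}\,\mathcal V+(k\delta)^2,\qquad \mathcal V:=\sum_y\bigl\{\operatorname{tr}(O_y^2\rho^{\otimes k})-F_{O_y}(\rho)^2\bigr\}\le1. \tag{6}$$

Both theorems are proved in Section S2. Following the pilot by $\lceil50\kappa d/\delta\rceil$ adaptive shadows gives the main upper bound.

**Corollary 4.3 (One experiment for all observables).** *On a pilot event of probability at least $0.99$, the combined experiment uses at most $Cd\,r_\rho(\delta)/\delta$ copies. Conditionally on any pilot outcome in this event, the complete U-statistics are unbiased and satisfy (6) for every $k\le1/\delta$ and every admissible family.*

The experiment needs no prior knowledge of the spectrum. On a class with $r_\rho(\delta)\le r$, it can be stopped after $Cdr/\delta$ copies, which makes the sample size deterministic.

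## 5 Minimax sample sizes

**Theorem 5.1 (Sharp worst-case rates).** *For all $k\ge1$ and $0<\varepsilon\le1/400$,*

$$N^{\rm ad}(\mathcal D_d,k,\varepsilon)\asymp\frac{dk}{\varepsilon^2}\min\{k,1+d\varepsilon\},\qquad N^{\rm na}(\mathcal D_d,k,\varepsilon)\asymp\frac{dk^2}{\varepsilon^2}.$$

*Complete U-statistics of adaptive shadows attain the first rate. Complete U-statistics of global Clifford shadows attain the second.*

At fixed accuracy the adaptive rate is $dk\min\{k,d\}$. Ordinary shadows are therefore minimax among all single-copy protocols until the degree reaches the dimension. Beyond that point, adaptivity saves a factor of order $k/d$.

The dependence on the spectrum is also sharp. For a state $\Lambda$, let

$$\Theta(\Lambda,p):=\{(1-p)U\Lambda U^*+p\tau:\ U\text{ unitary},\ \tau\in\mathcal D_d\}.$$

**Theorem 5.2 (Optimality at a given spectrum).** *If $\Lambda$ has eigenvalues $\lambda_i$ and rank at most $d/2$, then for every $k\ge1$,*

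$$N^{\rm ad}\Bigl(\Theta\bigl(\Lambda,\tfrac1{2k}\bigr),k,\tfrac1{400}\Bigr)\asymp dk\sum_i\min\{1,k\lambda_i\}.$$

To explain the lower bounds, write a rank-one POVM as $vv^*\mu(dv)$, where $\mu$ is a measure on unit vectors with $\int vv^*\mu(dv)=I$. A small perturbation of $\rho$ is easiest to see at outcomes where $\langle v,\rho v\rangle$ is small. The next inequality limits how much of the measurement can be placed there.

**Proposition 5.3 (Hardy inequality for adaptive measurements).** *Let $\rho=U\Lambda U^*$, where $\Lambda\succ0$ is a state and $U$ is Haar distributed. Suppose that $r:=r_\Lambda(\delta)\ge2$. If $\mu$ is chosen using $t$ adaptive single-copy measurements of $\rho$, then*

$$\mathbb E\int\frac{\mu(dv)}{\langle v,\rho v\rangle}\le\frac{4d^2}{r\delta}+\frac{4dt}{r^2}. \tag{7}$$

The proof integrates by parts in the manner of the van Trees inequality [6] and uses the information bound of Gill and Massar [7]. It is given in Section S3, together with the proofs of Theorems 5.1 and 5.2.

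## 6 Application to collective tests

An *identification problem* assigns a label $y(\rho)$ from a finite set to each state in a class $\Theta$. A procedure solves it if it returns the label with probability at least $2/3$ for every $\rho\in\Theta$. A testing problem has two labels.

**Corollary 6.1 (Replacement of collective measurements).** *If a measurement on $k$ copies solves an identification problem, then an adaptive single-copy protocol solves it with at most*

$$Cdk\sup_{\rho\in\Theta}r_\rho(1/k)\le Cdk\min\{k,d\}$$

*copies, regardless of the number of labels.*

To see this, apply Corollary 4.3 to the given POVM with $\delta=1/(500k)$. The right side of (6) is at most $1/250$. By Markov's inequality, all outcome probabilities are estimated with error below $1/6$, except with probability $36/250+0.01<1/3$. The largest estimate then belongs to the correct label.

Theorem 5.1 does not show that this corollary is sharp, because a known test could be used to design the measurements. The next result allows such designs.

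**Theorem 6.2 (A lower bound for known tests).** *Let $1\le r\le d/2$ be an integer and let $k\ge Cr^2\log^4(2r)\log d$. There is a testing problem with the following properties.*

1. *All its states satisfy $r_\rho(1/k)\le r+C\log d$.*
2. *A measurement on $k$ copies solves it.*
3. *Every adaptive single-copy protocol that solves it uses at least $c\,drk/\log d$ copies.*

The proof is in Section S4. For $r\ge\log d$, the bound matches Corollary 6.1 within a factor of order $\log d$. Taking $r=d/2$ shows that the supremum over testing problems of the ratio of single-copy to collective sample complexity lies between $cd^2/\log d$ and $Cd^2$.

**Remark 6.3 (Scope).** The adaptive measurements use the eigenbasis of a general pilot matrix, and evaluating an arbitrary kernel can take time exponential in $k$. No computational efficiency is claimed. Corollary 4.3 estimates outcome probabilities in $\ell_2$; it does not sample a many-outcome POVM in total variation.

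## 7 Conclusion

Complete U-statistics are minimax for bounded multi-copy observables at every degree, once the shadows are adapted to the state. At fixed accuracy, the cost per collectively measured copy is at most of order $d\,r_\rho(1/k)$. Null blocks show that this order is necessary near every spectrum of rank at most $d/2$.

For known tests, a polynomial gap remains when $k$ is well below $d^2$. For $C\log^5d\le k\le d^2$, Theorem 6.2 gives a lower bound of order $dk^{3/2}/\log^{7/2}d$, whereas our upper bound is $dk\min\{k,d\}$. By Theorem 5.1, any general improvement in estimating acceptance probabilities must use the observable to choose the measurements.

---

# Supplementary Material

## S1 Construction of the adaptive shadows

Call $\sigma$ *$\delta$-accurate* if $\frac12\rho_\delta\preceq\sigma\preceq2\rho_\delta$. Sections S1.1–S1.3 assume this condition, with $\delta\le1$, and use a confidence parameter $t\ge1$. Put $m_l=\operatorname{tr}(P_l\rho)$ and $Q_\sigma(G)=\operatorname{tr}\{\sigma(GG^*+G^*G)\}$.

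Summing a geometric series at each eigenvalue gives $\sum_lP_l/s_l\preceq2\sigma^{-1}\preceq4\rho_\delta^{-1}$. In an eigenbasis of $\sigma$, an entry $(i,j)$ retained by $\mathcal T_l$ has $\max\{\sigma_i,\sigma_j\}\ge s_l/2$. For $l=0$ this uses $\sigma\succeq\delta I/2$. Hence

$$\sum_l\frac{m_l}{s_l}\le4r_\rho(\delta),\qquad \sum_ls_l\|\mathcal T_lG\|_F^2\le2Q_\sigma(G). \tag{S1}$$

### S1.1 Choice of the weights

Measure $n_0=\lceil4t/\delta\rceil$ copies in an eigenbasis of $\sigma$. Let $f_l$ be the fraction of outcomes in the range of $P_l$, and set

$$u_l=\frac{2f_l}{s_l}+2^{-l/2},\qquad \widehat r=\sum_lu_l,\qquad \pi_l=\frac{u_l}{\widehat r}.$$

Bernstein's inequality gives $|f_l-m_l|\le m_l/2+2x/n_0$, except with probability $2e^{-x}$. Take $x=t2^{l/2}$ and sum over $l$. With probability at least $1-8e^{-t}$, every level satisfies

$$m_l/s_l\le u_l\le3m_l/s_l+2^{1-l/2}.$$

By (S1) and (2), on this event

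$$1\le\widehat r\le26r_\rho(\delta),\qquad \frac{m_l}{\pi_l}\le\widehat rs_l,\qquad \frac1{\pi_l}\le\widehat r\,2^{l/2}. \tag{S2}$$

We condition on weights satisfying (S2).

### S1.2 The covariance bound

Given $l$, the first outcome has probability $m_l$, and $R$ is then an ordinary shadow of $P_l\rho P_l/m_l$. By (1), any $G$ supported on $P_l$ satisfies $\mathbb E\{|\operatorname{tr}(GR)|^2\mid l\}\le4m_l\|G\|_F^2$. For arbitrary $G$, (S1) and (S2) therefore give

$$\mathbb E|\operatorname{tr}(GY^\circ)|^2\le4\sum_l\frac{m_l}{\pi_l}\|\mathcal T_lG\|_F^2\le8\widehat r\,Q_\sigma(G).$$

Taking $G=I$ gives $\operatorname{Var}(\operatorname{tr}Y^\circ)\le16\widehat r\operatorname{tr}\sigma$. Cauchy–Schwarz gives $|\operatorname{tr}(G\sigma)|^2\le\frac12Q_\sigma(G)\operatorname{tr}\sigma$. The trace correction in (3), paired with $G$, thus also has second moment at most $8\widehat rQ_\sigma(G)$. Consequently,

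$$\mathbb E|\operatorname{tr}(GY)|^2\le32\widehat r\,Q_\sigma(G)\le64\widehat r\,Q_{\rho_\delta}(G).$$

This proves (4) with $\kappa=64\widehat r$.

### S1.3 Halving the resolution

We use a net argument, as in [9]. Fix a unit vector $x$, and put $w=\rho_\delta^{-1/2}x$ and $G=ww^*$. Since $\langle w,\rho_\delta w\rangle=1$ and $\|w\|^2\le1/\delta$, (S1) gives $\sum_ls_l\|\mathcal T_lG\|_F^2\le8/\delta$. By (S2),

$$\sum_l\frac{m_l}{\pi_l}\|\mathcal T_lG\|_F^2\le\frac{8\widehat r}{\delta},\qquad \max_l\frac{\|\mathcal T_lG\|_F}{\pi_l}\le\frac{\sqrt8\,\widehat r}{\delta}.$$

For a unit vector $u$ in the range of $P_l$, let $X_u=(\operatorname{tr}P_l)|\langle u,v\rangle|^2$. If $v$ is uniform in that range, then $\mathbb EX_u^n\le n!$. Given the first outcome, the density of the observed $v$ is a convex combination of such functions $X_{u'}$. Hölder's inequality then gives $\mathbb EX_u^n\le(n+1)!$ under the observed law.

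Now $|\langle u,Ru\rangle|\le2X_u+1$, and $\mathcal T_lG$ is Hermitian of rank at most two. Hence, for integers $n\ge2$,

$$\mathbb E|\operatorname{tr}(GY^\circ)|^n\le n!\,C^n\sum_lm_l\pi_l^{1-n}\|\mathcal T_lG\|_F^n\le n!\,(C'\widehat r/\delta)^{n-1}.$$

Let $\bar Y$ be the average of $n_1$ independent observations $Y^\circ$. The moment form of Bernstein's inequality yields

$$\Pr\{|\langle w,(\bar Y-\rho)w\rangle|>1/8\}\le2\exp(-cn_1\delta/\widehat r).$$

The unit sphere has a $1/4$-net of size at most $9^{2d}$. The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on this net. Taking $n_1=\lceil C\widehat r(d+t)/\delta\rceil$, we obtain, with probability at least $1-e^{-t}$,

$$\pm(\bar Y-\rho)\preceq\tfrac14\rho_\delta\preceq\tfrac12\rho_{\delta/2}.$$

On this event $\bar Y+\delta I/2$ is $(\delta/2)$-accurate.

### S1.4 Proof of Proposition 3.1

Round $\delta$ down to $2^{-J}$. This changes the asserted bounds only by constants. Start with $\sigma=I$, which is $1$-accurate. For $i=J,\dots,1$, apply Sections S1.1 and S1.3 at resolution $2^i\delta$ with $t=8+i$. If an update is not positive definite, replace it by $I$. Finally, apply Section S1.1 at resolution $\delta$ with $t=8$.

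The probability that any step fails is at most $9\sum_{i\ge0}e^{-8-i}<0.01$. If none fails, Section S1.2 gives (4), and the number of copies is at most

$$C\sum_{i\ge0}\frac{r_\rho(\delta)(d+8+i)}{2^i\delta}\le\frac{C'd\,r_\rho(\delta)}{\delta}.\qquad\square$$

## S2 Hoeffding variances

### S2.1 Proof of Theorem 4.1

Let $\mathcal H=\mathbb C^{d\times d}$ with the Hilbert–Schmidt inner product, and let matrices act on it by left multiplication. The vector $\Omega=\rho^{1/2}$ has norm one. Write $\mathcal H_0=\Omega^\perp$.

Apply $\mathrm{id}-\mathcal E$ to each of the last $n$ sites of $O_y$, and call the result $O_y'$. The map $\mathcal E$ is unital and completely positive. By the Schwarz inequality, applying it at one site does not increase the norm $\|\sum_yO_y^2\|^{1/2}$. The triangle inequality therefore gives

$$\sum_y(O_y')^2\preceq4^nI.$$

We regard $O_y'$ as an operator on $\mathcal H^{\otimes(k-n)}\otimes(\mathbb C^d)^{\otimes n}$.

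For $A\subseteq\{1,\dots,k-n\}$, define an isometry $V_A$ from $\mathcal H_0^{\otimes|A|}\otimes(\mathbb C^d)^{\otimes n}$ into this space. It places the factors from $\mathcal H_0$ at the sites of $A$, in increasing order, and places $\Omega$ at the other sites among the first $k-n$. Different sets give orthogonal ranges.

Let $A$ and $B$ be disjoint, of sizes $a$ and $b$. By permutation invariance, $T_y:=V_A^*O_y'V_B$ does not depend on their choice. We claim that

$$\|T_y\|_F=\|\rho_B^{1/2}O_{y,j}\rho_A^{1/2}\|_F. \tag{S3}$$

To check this, consider what happens to one tensor factor $X$.

- At an unused site it becomes the scalar $\langle\Omega,X\Omega\rangle=\operatorname{tr}(\rho X)$.
- At a site of $A$ it becomes the projection of $X\Omega$ onto $\mathcal H_0$, which is $(X-\mathcal EX)\rho^{1/2}$.
- At a site of $B$ it becomes the functional $\xi\mapsto\operatorname{tr}\{\rho^{1/2}(X-\mathcal EX)\xi\}$ on $\mathcal H_0$. This formula vanishes at $\xi=\Omega$, so the functional is identified isometrically with $\rho^{1/2}(X-\mathcal EX)$.

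Taking the tensor product of these linear maps proves (S3).

Next, split the first $k-n$ sites into sets $K_1,K_2$ by independent fair coins. Let $n_A=\binom{|K_1|}{a}$ and $n_B=\binom{|K_2|}{b}$. Each disjoint pair $(A,B)$ satisfies $A\subseteq K_1$ and $B\subseteq K_2$ with probability $2^{-a-b}$. We may therefore fix a split with

$$n_An_B\ge2^{-a-b}\frac{(k-n)!}{a!\,b!\,(k-j)!}. \tag{S4}$$

The operators

$$V=n_A^{-1/2}\sum_{A\subseteq K_1,\ |A|=a}V_A,\qquad V'=n_B^{-1/2}\sum_{B\subseteq K_2,\ |B|=b}V_B$$

are isometries, and $V^*O_y'V'=\sqrt{n_An_B}\,T_y$. The domain of $V'$ has dimension at most $d^{2b+n}$. Hence

$$n_An_B\,w_{a,b,n}=\sum_y\|V^*O_y'V'\|_F^2\le\sum_y\|O_y'V'\|_F^2\le4^nd^{2b+n}.$$

Taking adjoints gives the same bound with $a$ in place of $b$. Combining the smaller bound with (S4) and multiplying by $\binom kn$ proves (5). $\square$

The same construction gives the one-sided identity of [8]. For $n=0$, the ranges of all the $V_A$ decompose $\mathcal H^{\otimes k}$ orthogonally. Decomposing the vector $O_y\Omega^{\otimes k}$ yields

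$$\operatorname{tr}(O_y^2\rho^{\otimes k})-F_{O_y}(\rho)^2=\sum_{j=1}^k\binom kj\bigl\|O_{y,j}(\rho^{1/2})^{\otimes j}\bigr\|_F^2. \tag{S5}$$

This identity does not require admissibility.

### S2.2 Proof of Theorem 4.2

Averaging $O_y$ over permutations leaves the U-statistic unchanged. Since the square is operator convex, it preserves admissibility and does not increase $\mathcal V$. We may thus assume permutation invariance.

Put $E_i=Y_i-\rho$. These matrices are traceless, so the canonical kernel of order $j$ is $\operatorname{tr}\{O_{y,j}(E_1\otimes\cdots\otimes E_j)\}$. Let $\zeta_j$ be the sum over $y$ of its second moments. Hoeffding's formula [11] gives

$$\sum_y\operatorname{Var}(\widehat F^U_{O_y})=\sum_{j=1}^k\frac{\binom kj^2}{\binom Nj}\zeta_j\le\sum_{j=1}^k\binom kj\Bigl(\frac kN\Bigr)^j\zeta_j. \tag{S6}$$

Condition (4) bounds the covariance, as a Hermitian form on complex matrices, by

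$$\kappa\bigl\{\|G\rho^{1/2}\|_F^2+\|\rho^{1/2}G\|_F^2+2\delta\|G\|_F^2\bigr\}.$$

The order between positive semidefinite forms is preserved by tensor powers. By independence,

$$\zeta_j\le\kappa^j\sum_{a+b+n=j}\frac{j!}{a!\,b!\,n!}(2\delta)^nw_{a,b,n}.$$

Set $x=\kappa k/N$, so that $dx\le k\delta/50\le1/50$. By (5), the contribution of $(a,b,n)$ to (S6) is at most

$$(2dx)^{a+b}(8dx\,k\delta)^n\le(8dx)^j.$$

There are at most $3^j$ triples of order $j$. All orders $j\ge2$ therefore contribute at most $2(24dx)^2\le\frac12(k\delta)^2$. The triple $(0,0,1)$ contributes at most $8dx\,k\delta\le\frac12(k\delta)^2$. By (S5), the triples $(1,0,0)$ and $(0,1,0)$ together contribute at most $2x\mathcal V\le k\delta\mathcal V/d$. Adding these bounds proves (6). $\square$

## S3 Minimax bounds

Every POVM can be refined to rank-one effects, and refinement loses no information. We therefore use rank-one POVMs in the lower bounds and condition on the internal randomness of the protocol. Each measure $\mu$ has total mass $d$.

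### S3.1 Proof of Proposition 5.3

Take $\Lambda$ diagonal and put $B=\Lambda(\Lambda+\delta I)^{-1}$. Then $\operatorname{tr}B=r$, $0\preceq B\preceq I$, and $B\preceq\Lambda/\delta$. Let $H$ denote the left side of (7), which is finite because $\Lambda\succ0$.

For past outcomes $v_1,\dots,v_t$, write $z_i=U^*v_i$ and $q_i=\langle z_i,\Lambda z_i\rangle$. The likelihood is $\mathcal L(U)=\prod_iq_i$ with respect to a measure that does not depend on $U$. Define

$$S=\sum_{i=1}^t\Bigl(\frac{z_iz_i^*}{q_i}-I\Bigr).$$

Given $U$ and the past, POVM normalization shows that each summand has mean zero. It also shows that $\operatorname{tr}\{\Lambda(z_iz_i^*/q_i)^2\}=1/q_i$ has conditional mean $d$. Orthogonality of martingale differences gives

$$\mathbb E\operatorname{tr}(\Lambda S^2)\le dt. \tag{S7}$$

Fix the past and a unit vector $v$. Put $z=U^*v$, $q=\langle z,\Lambda z\rangle$, and $\beta=\langle z,Bz\rangle$. Consider the vector field $\xi(U)=UX$ on the unitary group, where $X=[zz^*,B]$ is anti-Hermitian. Along this field $z$ has derivative $Bz-\beta z$, so

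$$\xi q=2\langle z,\Lambda Bz\rangle-2\beta q\le2q.$$

The derivative of $X$ in the direction $UW$ is $-[[W,zz^*],B]$. Left-invariant fields preserve Haar measure, so $\operatorname{div}\xi$ is the trace of this linear map of $W$. The trace can be computed on the complexification $\mathbb C^{d\times d}$, where $W\mapsto M_1WM_2$ has trace $\operatorname{tr}M_1\operatorname{tr}M_2$. This gives $\operatorname{div}\xi=2r-2d\beta$. Since $\beta\le q/\delta$ and $r\ge2$,

$$\operatorname{div}(\xi/q)\ge\frac{2r-2}{q}-\frac{2d}{\delta}\ge\frac rq-\frac{2d}{\delta}. \tag{S8}$$

The derivative of the log-likelihood is

$$\xi\log\mathcal L=\operatorname{tr}([X,\Lambda]S)=\langle z,Dz\rangle,\qquad D:=[B,[\Lambda,S]].$$

The matrix $D$ is Hermitian, and $|D_{ab}|\le|\lambda_a-\lambda_b|\,|S_{ab}|$. Put $T_{ab}=\sqrt{\lambda_a}\,D_{ab}/(\lambda_a+\lambda_b)$. Then $D=\Lambda^{1/2}T+T^*\Lambda^{1/2}$, and hence

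$$|\xi\log\mathcal L|\le2\sqrt q\,\|Tz\|,\qquad \|T\|_F^2\le\operatorname{tr}(\Lambda S^2).$$

The matrix $T$ does not depend on $v$. Thus $\int\|Tz\|^2\mu(dv)=\|T\|_F^2$, however $\mu$ was chosen from the past.

Integration by parts on the group gives

$$\int\operatorname{div}(\xi/q)\,\mathcal L\,dU=-\int\frac{\xi\log\mathcal L}{q}\,\mathcal L\,dU.$$

Integrate this identity over $v$ and the past. By (S7), (S8) and Cauchy–Schwarz,

$$rH\le\frac{2d^2}{\delta}+2\sqrt{Hdt}\le\frac{2d^2}{\delta}+\frac{rH}{2}+\frac{2dt}{r}.$$

Rearranging proves (7). $\square$

### S3.2 A perturbation hidden in a null block

We mix the Pauli testing problem of [2, 13] into a randomly rotated state. Let $\Lambda$ have rank at most $d/2$, and let $0<p\le1/2$. Draw a Haar unitary $U$ and, independently, a uniform nonidentity Pauli matrix $Z$. Define

$$\rho_0=(1-p)U\Lambda U^*+\frac pdI,\qquad \rho_Z=\rho_0+\frac p{2d}Z. \tag{S9}$$

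Both states belong to $\Theta(\Lambda,p)$. Let $P$ project onto the kernel of $U\Lambda U^*$, and call $(U,Z)$ *good* if $\|PZP\|_F^2\ge d/12$.

**Lemma S1.** *Suppose that, for every good pair, the transcript laws of a fixed $N$-copy protocol under $\rho_0$ and $\rho_Z$ have total variation distance at least $1/3$. Then $N\ge cd\,r_\Lambda(p)/p$. If the protocol is nonadaptive and $\Lambda$ is a normalized projector of rank $d/2$, then $N\ge cd/p^2$.*

*Proof.* Write $s=\operatorname{tr}P\ge d/2$. The Pauli twirling identity gives

$$\mathbb E_Z\|PZP\|_F^2=\frac{ds^2-s}{d^2-1}\ge\frac d6.$$

Since $\|PZP\|_F^2\le d$, a pair is good with probability at least $1/11$. Let $K(U,Z)$ be the Kullback–Leibler divergence of the transcript law under $\rho_0$ from that under $\rho_Z$. Pinsker's inequality gives $K\ge2/9$ for good pairs, so $\mathbb EK\ge2/99$.

For an upper bound, apply the chain rule and bound each conditional divergence by the chi-square divergence. Under $\rho_0$, the pair formed by $U$ and the transcript is independent of $Z$. Moreover, $\rho_Z\succeq\rho_0/2$ and $\mathbb E_Z\langle v,Zv\rangle^2=1/(d+1)$. If $\mu_t$ is the $t$-th measurement, it follows that

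$$\mathbb EK\le\frac{p^2}{2d^3}\sum_{t=1}^NH_t,\qquad H_t:=\mathbb E_0\int\frac{\mu_t(dv)}{\langle v,\rho_0v\rangle}. \tag{S10}$$

Put $r=r_\Lambda(p)$, so that $r_{\rho_0}(p)\ge r/2$. If $r\ge4$, Proposition 5.3 gives

$$H_t\le\frac{8d^2}{rp}+\frac{16dN}{r^2}.$$

If $r<4$, the same bound follows from $\rho_0\succeq pI/d$. With $\gamma=Np/(dr)$ we obtain $2/99\le4\gamma+8\gamma^2$, which proves the first claim.

In the nonadaptive case, $\mu_t$ is independent of $U$. For fixed $v$, the variable $\langle v,(I-P)v\rangle$ has the $\operatorname{Beta}(d/2,d/2)$ law. Its reciprocal has mean $(d-1)/(d/2-1)\le3$. Since $\rho_0\succeq(I-P)/d$, we have $H_t\le3d^2$, and (S10) proves the second claim. $\square$

### S3.3 Lower bounds in Theorems 5.1 and 5.2

Set $p=200\varepsilon/k$, so that $kp\le1/2$. For a good pair, the trace norm satisfies $\|PZP\|_1\ge\|PZP\|_F^2\ge d/12$. Either the positive or the negative spectral projector of $PZP$, denoted by $P'$, therefore has $|\operatorname{tr}(P'Z)|\ge d/24$.

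The numbers $\operatorname{tr}(P'\rho_0)$ and $\operatorname{tr}(P'\rho_Z)$ lie in $[0,p]$ and differ by at least $p/48$. For $O=(I-P')^{\otimes k}$, the mean value theorem gives

$$|F_O(\rho_0)-F_O(\rho_Z)|\ge k(1-p)^{k-1}\frac p{48}\ge\frac{kp}{96}>2\varepsilon.$$

Any protocol that succeeds on $\Theta(\Lambda,p)$ thus satisfies the hypothesis of Lemma S1. Taking $\varepsilon=1/400$ and using (2) proves the lower bound in Theorem 5.2.

Now let $\Lambda$ be a normalized projector of rank $d/2$, for which $r_\Lambda(p)=(2/d+p)^{-1}$. Lemma S1 gives

$$N^{\rm ad}\ge c\min\Bigl\{\frac{d^2k}{\varepsilon},\frac{dk^2}{\varepsilon^2}\Bigr\},\qquad N^{\rm na}\ge c\,\frac{dk^2}{\varepsilon^2}.$$

It remains to show $N^{\rm ad}\ge cdk/\varepsilon^2$. Compare $I/d$ with $(I+\theta Z)/d$, where $\theta=10\varepsilon/\sqrt k$. The calculation leading to (S10) bounds the average divergence by $2N\theta^2/d$.

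Put $u=k^{-1/2}$ and $O=\sin(u\sum_{i=1}^kZ_i)$, where $Z_i$ acts on site $i$. Then $F_O(I/d)=0$, while

$$F_O\{(I+\theta Z)/d\}=\operatorname{Im}(\cos u+i\theta\sin u)^k\ge\cos^k(u)\sin\{k\arctan(\theta\tan u)\}\ge\frac{\theta\sqrt k}{4}>2\varepsilon.$$

Here we used $\cos^ku\ge1/2$, $\arctan x\ge\pi x/4$ on $[0,1]$, and $\sin x\ge2x/\pi$ on $[0,\pi/2]$. Pinsker's inequality now gives $N\ge cd/\theta^2$, as required.

### S3.4 Upper bounds in Theorems 5.1 and 5.2

Apply Corollary 4.3 with

$$\delta=k^{-1}\min\{\varepsilon/4,\ d\varepsilon^2/16\}.$$

The conditional variance is at most $\varepsilon^2/8$, so the failure probability is below $1/3$. By (2), the number of copies is at most $Cd\min\{d,1/\delta\}/\delta$. For $d\varepsilon\ge4$ this has order $\min\{d^2k/\varepsilon,dk^2/\varepsilon^2\}$. For $d\varepsilon<4$ it is $O(dk/\varepsilon^2)$. This proves the adaptive bound in Theorem 5.1.

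The function $x/(x+\delta)$ is increasing and has derivative at most $1/\delta$. Differentiating its trace along a segment gives

$$r_\rho(\delta)\le r_\Lambda(\delta)+p/\delta\qquad\text{for }\rho\in\Theta(\Lambda,p). \tag{S11}$$

In Theorem 5.2 both $p$ and $\delta$ have order $1/k$. Hence $r_\rho(\delta)\le Cr_\Lambda(1/k)$, which proves its upper bound.

For ordinary shadows, the centering in $O_{y,j}$ can be omitted from the canonical kernel, because the $E_i$ are traceless. The uncentered operator has norm at most one and squared Frobenius norm at most $d^j$. Tensorizing (1) gives $\zeta_j\le(3d)^j$. By (S6), the variance is at most $\exp(3dk^2/N)-1$. Thus $N=\lceil Cdk^2/\varepsilon^2\rceil$ suffices. $\square$

## S4 Proof of Theorem 6.2

### S4.1 The testing problem

Put $\ell=5+\lceil\log_2r\rceil$ and $p=C_2(\log d)/k$, where $C_2$ is chosen below. If the constant in the assumption on $k$ is large enough, then $p\le r^{-2}\ell^{-4}$.

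Use (S9) with $\Lambda$ a normalized projector of rank $r$. The null hypothesis consists of all the states $\rho_0$. The alternative consists of all the states $\rho_Z$ arising from good pairs.

The effective-rank bound follows from (S11). Since $r_\Lambda(p)\ge r/2$, Lemma S1 shows that a single-copy test needs $N\ge cdr/p\ge c'drk/\log d$. It remains to construct a collective test on $O(p^{-1}\log d)$ copies.

### S4.2 A polynomial that isolates the null block

Let $\alpha=(1-p)/r$ and $\beta=p/(2d)$. For each nonidentity Pauli matrix $W$, define

$$g(x)=x(1-x/\alpha)^{\ell-1},\qquad f_W(\rho)=\operatorname{tr}\{W\,g(\rho-pI/d)\}.$$

We have $\alpha\ge1/(2r)$ and $\ell\beta\le\alpha$. The product rule gives, on $[-\beta,\alpha+\beta]$,

$$\frac{|g^{(j)}|}{j!}\le\Gamma_j:=\frac{3\alpha(\ell/\alpha)^j}{j!}.$$

The formula $g'(x)=(1-x/\alpha)^{\ell-2}(1-\ell x/\alpha)$ also gives $|g'|\le6$ there. These bounds carry over to the divided differences $g[x_0,\dots,x_j]$ with nodes in this interval.

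Let $\rho$ have eigenvalues $\lambda_i$, and put $x_i=\lambda_i-p/d$. In its eigenbasis, the term of degree $j$ in $X$ of $f_W(\rho+X)$ is

$$\sum_{i_0,\dots,i_j}W_{i_ji_0}\,g[x_{i_0},\dots,x_{i_j}]\,X_{i_0i_1}\cdots X_{i_{j-1}i_j}. \tag{S12}$$

This follows by expanding each monomial of $g$.

Under the null, $\rho_0-pI/d=\alpha(I-P)$, so $f_W(\rho_0)=0$ for every $W$. Under the alternative, $\rho_Z=\rho_0+\beta Z$. We have $g[0,0]=1$ and $g[0,\alpha]=g[\alpha,\alpha]=0$. The linear term of $f_Z(\rho_Z)$ is therefore $\beta\|PZP\|_F^2\ge p/24$. By (S12) and Cauchy–Schwarz, the Taylor remainder has modulus at most $\beta^2\Gamma_2\|Z\|_F^3\le p/48$. Hence

$$f_Z(\rho_Z)\ge p/48. \tag{S13}$$

### S4.3 Variance of the quantum U-statistic

Let $m=\lceil C_1/p\rceil$ with $C_1\ge8$, so that $m\ge2\ell$. There is a permutation-invariant Hermitian observable $O$ on $m$ copies with $F_O=f_W$ on all Hermitian matrices of trace one. We bound its variance through the derivatives of its mean, following the approach of [1, 8].

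Write $O_j$ for its Hoeffding components and $e_i$ for the eigenvectors of $\rho$. For traceless $X$, the expression (S12) equals $\binom mj\operatorname{tr}(O_jX^{\otimes j})$. It also equals $\operatorname{tr}(K_jX^{\otimes j})$, where

$$K_j=\sum_{i_0,\dots,i_j}W_{i_ji_0}\,g[x_{i_0},\dots,x_{i_j}]\;e_{i_1}e_{i_0}^*\otimes\cdots\otimes e_{i_j}e_{i_{j-1}}^*.$$

By polarization, a permutation-invariant operator centered at every site is determined by these pairings. Thus $\binom mjO_j$ is obtained from $K_j$ by centering and symmetrizing. Neither operation increases $\|K_j(\rho^{1/2})^{\otimes j}\|_F$. By (S5),

$$\operatorname{Var}_\rho(O)\le\sum_{j=1}^{\ell}\binom mj^{-1}\sum_{i_0,\dots,i_j}\lambda_{i_0}\cdots\lambda_{i_{j-1}}|W_{i_ji_0}|^2\,g[x_{i_0},\dots,x_{i_j}]^2. \tag{S14}$$

Since $W$ is unitary, the weights in each inner sum form a probability distribution.

Under either hypothesis, $r$ of the $x_i$ lie within $\beta$ of $\alpha$, and the others lie within $\beta$ of zero. Call the corresponding indices *large* and *small*. Since $\rho\succeq\alpha(I-P)$, the small indices have total weight at most $p$. Put $u=2\ell^2/(m\alpha^2)$. Then

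$$\ell^2u\le8/C_1\le1,\qquad \binom mj^{-1}\Gamma_j^2\le9\alpha^2u^j/j!.$$

We divide (S14) into three parts.

*At least one of $i_0,\dots,i_{j-1}$ is small.* This event has weight at most $jp$. Using $|g'|\le6$ for $j=1$, its total contribution is at most

$$\frac{36p}{m}+9p\alpha^2\sum_{j\ge2}\frac{u^j}{(j-1)!}\le\frac{72p}{m}.$$

*All of $i_0,\dots,i_{j-1}$ are large and $j\le\ell-2$.* Round the nodes to $0$ or $\alpha$. The divided difference then vanishes, because $g$ has a zero at $0$ and a zero of multiplicity $\ell-1$ at $\alpha$. Moving the nodes back one at a time changes it by at most $(j+1)\beta\Gamma_{j+1}=(\beta\ell/\alpha)\Gamma_j$. These terms contribute at most

$$9\beta^2\ell^2(e^u-1)\le144p^2/C_1.$$

*The remaining terms, with $j\in\{\ell-1,\ell\}$.* Since $\ell^{\ell-5}\ge r$, they contribute at most

$$18\alpha^2u^{\ell-1}=\frac{72\ell^4u^{\ell-3}}{\alpha^2m^2}\le\frac{288r^2\ell^{10-2\ell}}{m^2}\le\frac{288}{m^2}.$$

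Altogether, $\operatorname{Var}_\rho(O)\le Cp^2/C_1$ under both hypotheses and for every $W$.

### S4.4 Combining the Pauli tests

Measure $O$ and accept if the outcome exceeds $p/96$. For large $C_1$, (S13) and Chebyshev's inequality show that this test accepts each null state with probability at most $0.1$. When $W=Z$, it accepts $\rho_Z$ with probability at least $0.9$.

A majority vote over $O(\log d)$ repetitions defines a projector $Q_W$ on $O(p^{-1}\log d)$ copies. Choose $C_2$ so that this number is at most $k$, and write $\omega$ for the joint state. With enough repetitions, $\operatorname{tr}(Q_W\omega)\le10^{-3}d^{-2}$ for all $W$ under the null, and $\operatorname{tr}(Q_Z\omega)\ge0.99$ under the alternative.

We combine these projectors by the argument behind the quantum OR lemma [10]. Let $R$ be the spectral projector of $\sum_WQ_W$ for $[0,0.01)$, and decide for the alternative on the outcome $I-R$. Under the null, Markov's inequality bounds the error probability by $0.1$.

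Under the alternative, $\|RQ_Z\|^2=\|RQ_ZR\|\le0.01$. Hence

$$\|R\omega^{1/2}\|_F\le\|RQ_Z\|+\|(I-Q_Z)\omega^{1/2}\|_F\le0.2,$$

and the error probability is at most $0.04$. This measurement solves the testing problem with at most $k$ copies. $\square$
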